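\documentclass[reqno]{amsart}

\usepackage{amssymb}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]

\numberwithin{equation}{section}
\numberwithin{table}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}

\title[Networks with fixed weights on compact sets]{On the number of neurons in single hidden layer networks with fixed weights on arbitrary compact sets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A single hidden layer network with fixed weights and a suitable sigmoidal activation function needs only two neurons to approximate every continuous function on a segment. On a ball in $\R^d$, $d\ge2$, such networks with $k$ neurons approximate functions of smoothness $r$ with an error of order $k^{-r/(d-1)}$. We extend both facts to general compact sets. We prove that, up to a logarithmic factor, the required number of neurons is bounded by the size of the hyperplane sections of the set. In particular, the error is at most $k^{-r/(s-1)+o(1)}$ on every compact set of Assouad dimension $s\ge2$, in any ambient dimension. On every compact set of packing dimension $s<1$, a constant term and $\lfloor\log_2\frac1{1-s}\rfloor+1$ neurons with almost any fixed weights approximate all continuous functions. Finally, we show that this number cannot be lowered, even if the weights are allowed to vary.
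\end{abstract}

\maketitle
\tableofcontents

\section{Introduction} \label{sec:introduction}

How many neurons a network needs is one of the basic questions of neural network approximation. We study it for single hidden layer feedforward neural networks (SLFNs), that is, for the functions
\begin{equation} \label{eq:net}
  c_0+\sum_{i=1}^k c_i\,\sigma(w^i\cdot x-\theta_i), \qquad x\in\R^d.
\end{equation}
The weights $w^i$ are called \emph{fixed} if they are chosen before the target function is known. Then only the coefficients $c_i$ and the thresholds $\theta_i$ are adjusted.

If neither $k$ nor the weights are restricted, every continuous nonpolynomial $\sigma$ gives density on compact sets~\cite{LLPS93}. Hahm and Hong~\cite{HH04} showed that in one variable all neurons may share one weight. Guliyev and Ismailov bounded the number of neurons as well.

\begin{theorem}[Guliyev and Ismailov~\cite{GI18}] \label{thm:GI}
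There is a computable, infinitely differentiable sigmoidal function $\sigma$ such that the functions $c_0+c_1\sigma(t-\theta)$ are dense in $C[-1,1]$.
\end{theorem}

This is Theorem~4.1 of~\cite{GI18} in the form given by its proof, in which the second neuron produces the constant $c_0$. From now on $\sigma$ denotes this function. We do not count $c_0$ as a neuron.

Using a theorem of Lin and Pinkus~\cite{LP93}, the same authors showed that for $d\ge2$ a bounded number of weights is insufficient on \emph{some} compact sets. Networks of bounded size become universal if a second layer is added (see~\cite{MP99} and, for recent counts,~\cite{CWW26}). For one layer, the order of the error on a ball was found by Maiorov~\cite{M99} in the $L^2$ norm. For the uniform norm see~\cite{GMMR02} and~\cite[Theorems 1.1 and 1.2]{GSSV24}.

To state that result, write $r=j+\alpha$ with an integer $j\ge0$ and $0<\alpha\le1$. Let $\mathcal H^r$ be the class of functions on $\R^d$ whose derivatives of order at most $j$ are bounded by $1$ and whose derivatives of order $j$ are $\alpha$-H\"older with constant $1$. A \emph{ridge function} is a function $g(w\cdot x)$, where we always take $g$ continuous.

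\begin{theorem}[\cite{M99, GMMR02, GSSV24}] \label{thm:ball}
Let $d\ge2$ and $r\ge1$ be integers. The supremum over $f\in\mathcal H^r$ of the uniform distance on the unit ball from $f$ to the sums of $k$ ridge functions is of exact order $k^{-r/(d-1)}$.
\end{theorem}

Thus on a segment and on a ball an SLFN gains one dimension. It is natural to ask what happens on other compact sets, especially since data often lie on sets of low dimension. The upper estimate in Theorem~\ref{thm:ball} is obtained by writing all polynomials of a given degree as ridge sums, and this does not take advantage of the small dimension of a fractal or of a rough surface.

Several related results are known. Density with prescribed weights has been characterized through annihilating measures~\cite{IS17}. There are combinatorial conditions for exact representation~\cite{SS92, S78}, and uniqueness theorems for special plane curves~\cite{JK18}. Mhaskar~\cite{M20} treated shallow networks on manifolds for targets given by integral representations. Deep ReLU networks with $k$ parameters are known to attain essentially the order $k^{-r/s}$ on sets of dimension $s$ (see~\cite{NI20} and, for recent developments,~\cite{NL26}).

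In this paper, we bound the number of neurons on an arbitrary compact set by the size of its hyperplane sections (Theorem~\ref{thm:sections}). It follows that the gain of one dimension persists on \emph{every} set of Assouad dimension at least $2$ (Theorem~\ref{thm:rates}). We then prove that Theorem~\ref{thm:GI} extends to \emph{every} set of packing dimension $s<1$, with
\begin{equation} \label{eq:ks}
  k(s):=\left\lfloor\log_2\frac1{1-s}\right\rfloor+1
\end{equation}
neurons whose weights may be drawn at random (Theorem~\ref{thm:small}). The last section shows that $k(s)$ is best possible for each $s$ and that the bound $s<1$ cannot be relaxed. As in~\cite{GI18}, the sizes of $c_i$ and $\theta_i$ are not restricted.

\section{Construction of the weights} \label{sec:construction}

Throughout, $d\ge2$ and $Q$ is a nonempty compact subset of the closed unit ball of $\R^d$. Unless stated otherwise, weights are unit vectors. We write $dw$ for the uniform probability measure on the unit sphere, and $\widehat\nu(\xi)=\int e^{-2\pi i x\cdot\xi}\,d\nu(x)$. In this section and the next, $C$ denotes constants depending only on $d$ and $r$.

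For $W=(w^1,\dots,w^k)$, let $E(f,W)$ be the distance in $C(Q)$ from $f$ to the networks~\eqref{eq:net} with these weights. By Theorem~\ref{thm:GI}, this is also the distance from $f$ to the linear space of sums $\sum_i g_i(w^i\cdot x)$.

Let $\pi_w\nu$ be the image of a signed measure $\nu$ under $x\mapsto w\cdot x$, and let $\|\nu\|$ be the total variation. As in tomography, we call a compactly supported finite measure $\nu$, or its density, a \emph{ghost} of $W$ if $\pi_{w^i}\nu=0$ for all $i$. The Hahn--Banach theorem gives
\begin{equation} \label{eq:dual}
  E(f,W)=\sup\left\{\int f\,d\nu \colon \nu \text{ is a ghost of $W$ supported in } Q,\ \|\nu\|\le1\right\}.
\end{equation}
A measure is a ghost if and only if its Fourier transform vanishes on the lines $\R w^i$. Hence the convolution of a ghost with a compactly supported integrable function is again a ghost.

For $0<\rho\le1/2$, let $Q_\rho$ be the open $\rho$-neighborhood of $Q$. Put
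\begin{equation*}
  m(w):=\rho^{1-d}\sup_{b\in\R}\vol_{d-1}\{x\in Q_\rho\colon w\cdot x=b\},
  \qquad M(\rho):=\int m(w)\,dw.
\end{equation*}
The function $m$ is lower semicontinuous and bounded. It is at least $1/C$, since $Q_\rho$ contains a ball of radius $\rho$. One may think of $M(\rho)$ as the number of cells of size $\rho$ in the largest section of $Q$ orthogonal to a random direction.

Given $r$ and $\rho$, we now construct weights whose ghosts in $Q_\rho$ have little energy at low frequencies. The construction has four steps.

\medskip
1. Set
\begin{equation*}
  L:=\lceil 3(r+2d)\log(1/\rho)\rceil, \qquad \delta:=\rho/L.
\end{equation*}
Let $\beta$ be the uniform probability density on the open ball of radius $\delta$ about the origin. There are numbers $0<a_0<1<a_1$, depending only on $d$, such that
\begin{equation} \label{eq:beta}
  |\widehat\beta(\xi)|\ge\frac34 \ \text{ for } |\xi|\le \frac{a_0}{\delta}, \qquad
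  |\widehat\beta(\xi)|\le\frac14 \ \text{ for } |\xi|\ge R:=\frac{a_1}{\delta}.
\end{equation}

\medskip
2. Let $H:=L^2(Q_\rho)$, with functions extended by zero. Define positive operators $A_w$ on $H$ by
\begin{equation*}
  \langle A_wu,u\rangle:=\kappa\int_{-R}^R|\widehat u(tw)|^2|t|^{d-1}\,dt,
\end{equation*}
where $\kappa$ is half the area of the unit sphere. The function $t\mapsto\widehat u(tw)$ is the Fourier transform of $b\mapsto\int_{w\cdot x=b}u$. Plancherel's theorem and the Cauchy--Schwarz inequality on each hyperplane therefore give
\begin{equation*}
  \int_\R|\widehat u(tw)|^2\,dt\le\rho^{d-1}m(w)\|u\|_2^2, \qquad\text{so}\qquad \|A_w\|\le\kappa(a_1L)^{d-1}m(w).
\end{equation*}

Draw $w$ at random with density $m(w)/M(\rho)$, and put $X:=M(\rho)A_w/m(w)$. Then
\begin{equation*}
  \|X\|\le\Lambda:=\kappa(a_1L)^{d-1}M(\rho).
\end{equation*}
Integration in polar coordinates shows that the mean $T:=\E X$ satisfies
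\begin{equation*}
  \langle Tu,u\rangle=\int_{|\xi|\le R}|\widehat u(\xi)|^2\,d\xi,
  \qquad \tr T=\vol(Q_\rho)\vol\{|\xi|\le R\}\le CR^d.
\end{equation*}

\medskip
3. Let $n:=\lceil32\Lambda\rceil$. We choose the weights in batches of $n$. Let $H_j$ be the common kernel of the operators $A_w$ with $w$ in the first $j$ batches, and let $H_0:=H$. Let $T_j$ be the compression of $T$ to $H_j$, that is, $T|_{H_j}$ followed by the orthogonal projection onto $H_j$. We claim that the $j$-th batch can be chosen so that
\begin{equation} \label{eq:trace}
  \tr T_j^{\,j+1}\le\frac1{32}\tr T_{j-1}^{\,j}.
\end{equation}

Write $U:=T_{j-1}$. Let $Y_1,\dots,Y_n$ be the compressions to $H_{j-1}$ of independent copies of $X$, and set $D:=U-\frac1n\sum_iY_i$. Since $\E Y_i=U$ and $Y_i^2\le\Lambda Y_i$, every $e\in H_{j-1}$ satisfies
\begin{equation*}
  \E\|De\|^2\le\frac1n\E\|Y_1e\|^2\le\frac1{32}\langle Ue,e\rangle.
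\end{equation*}
Summing over an orthonormal eigenbasis of $U$, we obtain for the Hilbert--Schmidt norm
\begin{equation*}
  \E\|DU^{(j-1)/2}\|_{HS}^2\le\frac1{32}\tr U^j,
\end{equation*}
where $U^0$ is the identity. Fix a batch for which this inequality holds without the expectation.

For $v\in H_j$ we have $Y_iv=0$, and thus $Uv=Dv$. Let $(v_p)$ be an orthonormal eigenbasis of $T_j$. By Jensen's inequality,
\begin{equation*}
\begin{split}
  \tr T_j^{\,j+1}&=\sum_p\langle Uv_p,v_p\rangle^{j+1}\le\sum_p\langle U^{j+1}v_p,v_p\rangle\\
  &=\sum_p\|U^{(j-1)/2}Dv_p\|^2\le\|U^{(j-1)/2}D\|_{HS}^2.
\end{split}
\end{equation*}
An operator and its adjoint have the same Hilbert--Schmidt norm, so~\eqref{eq:trace} follows.

\medskip
4. Stop after $l$ batches, where $l$ is the least positive integer with $2^l\ge16\tr T$. Let $W$ consist of all the chosen weights. Since $n\le CL^{d-1}M(\rho)$ and $l\le C\log(1/\rho)$, their number is
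\begin{equation} \label{eq:count}
  k=nl\le CM(\rho)\log^d(1/\rho).
\end{equation}
By~\eqref{eq:trace}, $\|T_l\|^{l+1}\le32^{-l}\tr T\le16^{-l-1}$. Every ghost of $W$ in $H$ belongs to $H_l$. Therefore
\begin{equation} \label{eq:uncertainty}
  \int_{|\xi|\le R}|\widehat u(\xi)|^2\,d\xi\le\frac1{16}\|u\|_2^2
  \qquad\text{for every ghost } u\in L^2(Q_\rho) \text{ of } W.
\end{equation}

\section{Properties of the constructed weights and of random weights} \label{sec:properties}

The factor $1/16$ in~\eqref{eq:uncertainty} becomes exponentially small for ghosts supported in $Q$ itself.

\begin{lemma} \label{lem:ghost}
Let $W$ be as in Section~\ref{sec:construction}. If $\nu$ is a ghost of $W$ supported in $Q$ and $\|\nu\|\le1$, then
\begin{equation*}
  |\widehat\nu(\xi)|\le C\rho^{r+2d}\delta^{-d/2} \qquad\text{for } |\xi|\le a_0/\delta.
\end{equation*}
\end{lemma}

\begin{proof}
Put $u_1:=\nu*\beta$ and $u_{j+1}:=u_j*\beta$. Then $\|u_1\|_2\le\|\beta\|_2\le C\delta^{-d/2}$. For $j\le L$ the function $u_j$ is a ghost vanishing outside $Q_\rho$. Splitting the frequencies at $|\xi|=R$, we get from~\eqref{eq:beta} and~\eqref{eq:uncertainty}
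\begin{equation*}
  \|u_{j+1}\|_2^2=\int|\widehat u_j|^2|\widehat\beta|^2\le\left(\frac1{16}+\frac1{16}\right)\|u_j\|_2^2\le\frac14\|u_j\|_2^2.
\end{equation*}
Hence, for $|\xi|\le a_0/\delta$,
\begin{equation*}
  (3/4)^L|\widehat\nu(\xi)|\le|\widehat u_L(\xi)|\le\|u_L\|_1\le C\|u_L\|_2\le C2^{-L}\delta^{-d/2}.
\end{equation*}
Finally, $(2/3)^L\le\rho^{r+2d}$, because $3\log(3/2)>1$.
\end{proof}

Next we estimate the quantity $M(\rho)$ in~\eqref{eq:count}. A set is \emph{$\rho$-separated} if its points are at mutual distances at least $\rho$.

\begin{lemma} \label{lem:M}
Let $Z$ be a maximal $\rho$-separated subset of $Q$. Let $N$ be its cardinality, and let $N(t)$ be the largest number of its points in a closed ball of radius $t$. Then
\begin{equation} \label{eq:M}
  M(\rho)\le C\sum_\lambda\rho\lambda\sqrt{N\,N(1/\lambda)},
\end{equation}
where $\lambda$ runs over those of the numbers $1,2,4,\dots$ which do not exceed $1/\rho$.
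\end{lemma}

\begin{proof}
Let $\mu$ be the counting measure on $Z$. Every point of $Q_\rho$ is within $2\rho$ of $Z$, so the indicator of $Q_\rho$ is at most $e^{4\pi}\sum_{z\in Z}e^{-\pi|x-z|^2/\rho^2}$. Integrating over hyperplanes and using Fourier inversion, we find
\begin{equation*}
  m(w)\le C\sup_b\sum_{z\in Z}e^{-\pi(w\cdot z-b)^2/\rho^2}\le C\rho\int_\R|\widehat\mu(tw)|e^{-\pi\rho^2t^2}\,dt.
\end{equation*}
Consequently,
\begin{equation*}
  M(\rho)\le C\rho\int_{\R^d}|\widehat\mu(\xi)|\,|\xi|^{1-d}e^{-\pi\rho^2|\xi|^2}\,d\xi.
\end{equation*}
The ball $|\xi|\le1$ contributes at most $C\rho N$. Since $N(1)=N$, this is covered by the term $\lambda=1$ of~\eqref{eq:M}. For any $\lambda\ge1$,
\begin{equation*}
\begin{split}
  \int_{|\xi|\le2\lambda}|\widehat\mu|^2&\le C\int|\widehat\mu(\xi)|^2e^{-\pi|\xi|^2/\lambda^2}\,d\xi\\
  &=C\lambda^d\sum_{z,z'\in Z}e^{-\pi\lambda^2|z-z'|^2}\le C\lambda^dN\,N(1/\lambda).
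\end{split}
\end{equation*}
By the Cauchy--Schwarz inequality, the shell $\lambda\le|\xi|\le2\lambda$ contributes at most $C\rho\lambda\sqrt{N\,N(1/\lambda)}\,e^{-\pi\rho^2\lambda^2}$. For $\lambda>1/\rho$ we have $N(1/\lambda)\le C$. These dyadic shells thus contribute at most $C\sqrt N$ in total, which is covered by the last term of~\eqref{eq:M}.
\end{proof}

On sets of small dimension we shall use uniformly distributed weights instead. Recall that the \emph{packing dimension} $\dim_PA$ is the infimum of the numbers $t$ such that $A$ is covered by countably many bounded sets of upper box dimension at most $t$. We put $\dim_P\emptyset=-\infty$, so that a set of negative dimension is empty. The points of $A$ which a weight $w$ fails to distinguish form the set
\begin{equation*}
  A^w:=\{x\in A\colon w\cdot x=w\cdot y\text{ for some } y\in A,\ y\ne x\}.
\end{equation*}

\begin{lemma} \label{lem:double}
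If $A\subset\R^d$ is a countable union of compact sets, then so is $A^w$, and
\begin{equation*}
  \dim_PA^w\le2\dim_PA-1 \qquad\text{for almost every } w.
\end{equation*}
\end{lemma}

\begin{proof}
Assume $A\ne\emptyset$ and fix $t>\dim_PA$. Upper box dimension is unchanged by closure and is stable under finite unions. Hence $A$ is an increasing union of compact sets $A_n$ of upper box dimension less than $t$. The set $A^w$ is the union of the compact sets
\begin{equation*}
  B_n(w):=\{x\in A_n\colon w\cdot x=w\cdot y\text{ for some } y\in A_n,\ |x-y|\ge1/n\}.
\end{equation*}

Fix $n$ and let $j$ be large. At most $2^{tj}$ dyadic cubes of side $2^{-j}$ meet $A_n$. Let $P_j(w)$ be the number of ordered pairs of these cubes whose centers $z,z'$ satisfy
\begin{equation*}
  |z-z'|\ge\frac1{2n}, \qquad |w\cdot(z-z')|\le\sqrt d\,2^{-j}.
\end{equation*}
Then $B_n(w)$ meets at most $P_j(w)$ of the cubes. For a pair satisfying the first inequality, the second has probability at most $Cn2^{-j}$. Thus $\int P_j\,dw\le Cn2^{(2t-1)j}$.

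By Markov's inequality and the Borel--Cantelli lemma, for almost every $w$ we have $P_j(w)\le j^22^{(2t-1)j}$ for all large $j$. So $B_n(w)$ has upper box dimension at most $2t-1$, and is empty if $2t<1$. It remains to take the union over $n$ and let $t$ decrease to $\dim_PA$ along a sequence.
\end{proof}

\section{Main results} \label{sec:main}

Our first theorem makes no assumption on the compact set $Q$.

\begin{theorem} \label{thm:sections}
For any $r>0$ and $0<\rho\le1/2$ there are fixed weights $W=(w^1,\dots,w^k)$ with
\begin{equation*}
  k\le CM(\rho)\log^d(1/\rho)
\end{equation*}
such that $E(f,W)\le C\rho^r$ for all $f\in\mathcal H^r$. The constant $C$ depends only on $d$ and $r$.
\end{theorem}

\begin{proof}
Take the weights of Section~\ref{sec:construction}. The bound on $k$ is~\eqref{eq:count}. After multiplying $f$ by a fixed smooth function equal to $1$ on the unit ball, we may assume that $f$ is supported in the ball of radius $2$ and that $f/C\in\mathcal H^r$.

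Fix a real Schwartz function $\psi$ such that $\widehat\psi=1$ near the origin and $\widehat\psi(\xi)=0$ for $|\xi|\ge a_0$. Let $f_0$ be the convolution of $f$ with $\delta^{-d}\psi(x/\delta)$. The integral of $\psi$ is $1$ and its other moments vanish, so Taylor's formula gives $\|f-f_0\|_\infty\le C\delta^r\le C\rho^r$. The function $\widehat f_0$ is bounded by $C$ and vanishes for $|\xi|\ge a_0/\delta$.

Let $\nu$ be a measure as in~\eqref{eq:dual}. By Lemma~\ref{lem:ghost},
\begin{equation*}
  \left|\int f_0\,d\nu\right|\le\int|\widehat f_0|\,|\widehat\nu|\le C\rho^{r+2d}\delta^{-3d/2}=C\rho^{r+d/2}L^{3d/2}\le C\rho^r.
\end{equation*}
Hence $|\int f\,d\nu|\le C\rho^r$, and~\eqref{eq:dual} gives the result.
\end{proof}

Denote the best error attainable with $k$ fixed weights by
\begin{equation*}
  E_k^r(Q):=\inf_{w^1,\dots,w^k}\ \sup_{f\in\mathcal H^r}E(f,W).
\end{equation*}
The set $Q$ is called \emph{$s$-homogeneous} if, for some $K$ and all $0<\rho\le t$, every $\rho$-separated subset of $Q$ has at most $K(t/\rho)^s$ points in each ball of radius $t$. The \emph{Assouad dimension} of $Q$ is the infimum of such $s$.

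\begin{theorem} \label{thm:rates}
Let $r,s>0$. The estimate
\begin{equation*}
  E_k^r(Q)=O\left(\left(\frac{\log^{d+1}k}{k}\right)^{r/\gamma}\right), \qquad k\to\infty,
\end{equation*}
holds in each of the following cases:
\begin{enumerate}
  \item $Q$ is $s$-homogeneous, $s\ge2$, and $\gamma=s-1$;
  \item $Q$ is $s$-homogeneous, $s<2$, and $\gamma=s/2$;
  \item the $\rho$-separated subsets of $Q$ have $O(\rho^{-s})$ points as $\rho\to0$, and $\gamma=s(d-1)/d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We show that each term of~\eqref{eq:M} is $O(\rho^{-\gamma})$. If $Q$ is $s$-homogeneous, then $N\le K\rho^{-s}$ and $N(1/\lambda)\le K(\rho\lambda)^{-s}$. The term with index $\lambda$ is then at most $K\rho^{1-s}\lambda^{1-s/2}$. As $1\le\lambda\le1/\rho$, this does not exceed $K\rho^{1-s}$ for $s\ge2$, and $K\rho^{-s/2}$ for $s<2$.

For an arbitrary $Q$, comparison of volumes gives
\begin{equation*}
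  N(1/\lambda)\le\min\{N,\,C(\rho\lambda)^{-d}\}\le CN^{1-2/d}(\rho\lambda)^{-2}.
\end{equation*}
Each term is therefore at most $CN^{1-1/d}$, as required in the third case.

In all cases $M(\rho)=O(\rho^{-\gamma}\log(1/\rho))$. Apply Theorem~\ref{thm:sections} with $\rho=a(k^{-1}\log^{d+1}k)^{1/\gamma}$. If the constant $a$ is large enough, it uses at most $k$ weights for all large $k$.
\end{proof}

Below dimension one the error vanishes altogether once $k$ is large enough.

\begin{theorem} \label{thm:small}
Assume that $\dim_PQ<1-2^{-k}$. Then almost every $W=(w^1,\dots,w^k)$ has the following property. For any $f\in C(Q)$ and $\varepsilon>0$ there exist numbers $c_i$ and $\theta_i$ such that
\begin{equation*}
  \left|f(x)-c_0-\sum_{i=1}^kc_i\,\sigma(w^i\cdot x-\theta_i)\right|<\varepsilon \qquad\text{for all } x\in Q.
\end{equation*}
Moreover, $f(x)=\sum_{i=1}^kg_i(w^i\cdot x)$ on $Q$ for some $g_i\in C[-1,1]$ with $\|g_i\|_\infty\le2^k\|f\|_\infty$.
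\end{theorem}

\begin{proof}
Put $Q^{(0)}:=Q$ and $Q^{(i)}:=(Q^{(i-1)})^{w^i}$. By induction, each set $\{(W,x)\colon x\in Q^{(i)}\}$ is a countable union of compact sets. In particular, the set of those $W$ for which $Q^{(k)}\ne\emptyset$ is Borel.

The set $Q^{(i-1)}$ depends only on $w^1,\dots,w^{i-1}$. By Lemma~\ref{lem:double}, for almost every $w^i$,
\begin{equation*}
  1-\dim_PQ^{(i)}\ge2\left(1-\dim_PQ^{(i-1)}\right).
\end{equation*}
After $k$ such steps, $\dim_PQ^{(k)}\le1-2^k(1-\dim_PQ)<0$. By Fubini's theorem, $Q^{(k)}=\emptyset$ for almost every $W$. Fix such a $W$.

Let $\nu$ be any finite signed measure on $Q$. Put $b_i:=|\nu|(Q\setminus Q^{(i)})$, so that $b_0=0$ and $b_k=\|\nu\|$. Let $\nu_i$ be the restriction of $\nu$ to $Q^{(i-1)}$. No point of $Q^{(i-1)}\setminus Q^{(i)}$ shares its value of $w^i\cdot x$ with another point of $Q^{(i-1)}$. Hence disjoint compact subsets $K_+,K_-$ of this difference have disjoint images, to which $\pi_{w^i}\nu_i$ gives the masses $\nu(K_+)$ and $\nu(K_-)$. By the Hahn decomposition and inner regularity,
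\begin{equation*}
  b_i-b_{i-1}\le\|\pi_{w^i}\nu_i\|\le\|\pi_{w^i}\nu\|+b_{i-1}.
\end{equation*}
It follows that
\begin{equation} \label{eq:below}
  \|\nu\|\le2^{k-1}\sum_{i=1}^k\|\pi_{w^i}\nu\|.
\end{equation}

Consider the operator $(g_1,\dots,g_k)\mapsto\sum_ig_i(w^i\cdot x)$ from $C[-1,1]^k$, with the maximum norm, to $C(Q)$. Inequality~\eqref{eq:below} says that its adjoint is bounded below by $2^{1-k}$. By the dual form of the open mapping theorem, the image of the open unit ball contains the open ball of radius $2^{1-k}$. This proves the second assertion. The first follows by applying Theorem~\ref{thm:GI} to each $g_i$.
\end{proof}

The least $k$ with $s<1-2^{-k}$ is the number $k(s)$ defined in~\eqref{eq:ks}.

\begin{remark}
Several ingredients have classical origins. Logan~\cite{L75} proved that ghosts in a disc have little energy at low frequencies, and~\eqref{eq:uncertainty} is a principle of this kind for neighborhoods of arbitrary compact sets. Steps 2 and 3 are a form of the random sampling of positive operators developed in~\cite{R99, T15}. Averages of maximal sections, as in Lemma~\ref{lem:M}, were estimated by Falconer~\cite{F80} and by Oberlin and Stein~\cite{OS82}.

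The case $k=1$ of Theorem~\ref{thm:small} is the known fact that a set of dimension less than $1/2$ has injective projections onto lines (see~\cite{M81, SYC91}). The repeated removal of points that are alone in their fibers, and its use for exact representation, go back to Sternfeld~\cite{S78} and Sproston and Straus~\cite{SS92}. What we add is that each new random weight doubles the distance of the dimension from $1$, and that the resulting count is exact.
\end{remark}

\section{Examples} \label{sec:examples}

A compact Lipschitz submanifold of dimension $s\ge2$ is covered by finitely many bi-Lipschitz images of $[0,1]^s$, and so is $s$-homogeneous. Theorem~\ref{thm:rates} gives on it, up to logarithms, the order $k^{-r/(s-1)}$ known for the $s$-dimensional ball. The exponent does not depend on $d$, and the manifold need not be smooth even when $r$ is large.

A self-similar set of dimension $s$ satisfying the open set condition is also $s$-homogeneous. For the Menger sponge, $s=\log20/\log3$, and the exponent is approximately $r/1.727$. The exponent for a ball containing it is $r/2$.

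For $1<s<2$, Theorem~\ref{thm:sections} can give more than Theorem~\ref{thm:rates}. Let $Q\subset\R^2$ be generated by similarities with a common ratio and a common rotation through an irrational multiple of $\pi$. Assume the open set condition, let $s>1$ be the dimension, and let $\mu$ be the natural measure on $Q$. Shmerkin~\cite[Theorem 1.11 and Section 8]{S19} proved that for every $q>1$,
\begin{equation*}
  \sum_I\bigl(\pi_w\mu(I)\bigr)^q=2^{-j(q-1)(1+o(1))}, \qquad j\to\infty,
\end{equation*}
uniformly in $w$, where $I$ runs over the dyadic intervals of length $2^{-j}$. Taking $q$ large, we see that all strips of width $\rho$ have measure $O(\rho^{1-\varepsilon})$. Balls of radius $\rho$ centered in $Q$ have measure of order $\rho^s$. Hence $M(\rho)=O(\rho^{1-s-\varepsilon})$ for every $\varepsilon>0$, and again $E_k^r(Q)\le k^{-r/(s-1)+o(1)}$.

Table~\ref{tbl:k} lists the first values of $k(s)$. For instance, the planar four-corner Cantor set with ratio $1/5$ has dimension $\log4/\log5<7/8$. Three neurons with random weights almost surely approximate every continuous function on it.

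\begin{table}[ht]
  \caption{The number of neurons for sets of packing dimension $s$}
  \label{tbl:k}
  \begin{tabular}{|c|c|c|c|c|c|} \hline
    $s$ & $[0,1/2)$ & $[1/2,3/4)$ & $[3/4,7/8)$ & $[7/8,15/16)$ & $[15/16,31/32)$ \\ \hline
    $k(s)$ & $1$ & $2$ & $3$ & $4$ & $5$ \\ \hline
  \end{tabular}
\end{table}

\section{Analysis of optimality} \label{sec:optimality}

Can the above numbers of neurons be reduced by another activation function, or by weights that depend on the target?

For the rates, the answer comes from Theorem~\ref{thm:ball}. Let $r$ be an integer and let $Q$ be a ball of radius $a$, where $\rho\le a\le1$. Then $M(\rho)$ is of order $(a/\rho)^{d-1}$. Replacing $f$ by $a^rf(x/a)$ shows that the worst error of sums of $k$ ridge functions on $Q$ is at least a constant multiple of $a^rk^{-r/(d-1)}$. An error $O(\rho^r)$ thus requires at least a constant multiple of $M(\rho)$ neurons. So, as a bound in terms of $M(\rho)$, Theorem~\ref{thm:sections} is optimal up to its logarithmic factor. Likewise, a flat $s$-dimensional ball shows that the exponent $r/(s-1)$ in Theorem~\ref{thm:rates} cannot be improved for any integer $s$ with $2\le s\le d$.

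Theorem~\ref{thm:small} is exactly sharp.

\begin{theorem} \label{thm:sharp}
For every $k\ge1$ there exist a compact set $Q\subset\R^d$ of upper box dimension at most $1-2^{-k}$ and a continuous function $f\colon Q\to\{-1,1\}$ such that
\begin{equation*}
  \max_{x\in Q}\left|f(x)-\sum_{i=1}^kg_i(w^i\cdot x)\right|\ge1
\end{equation*}
for all $w^1,\dots,w^k\in\R^d$ and all $g_1,\dots,g_k\in C(\R)$. Consequently, for each $0\le s<1$, the least number of neurons that suffices on every compact set of packing dimension at most $s$ is $k(s)$, whether or not the weights are fixed.
\end{theorem}

\begin{proof}
We first construct a small set of reals containing a translate of every $2^k$-point subset of $[0,1]$. Such sets in finite groups were studied by Alon, Bukh and Sudakov~\cite{ABS09}.

Divide the positive integers into consecutive blocks $I_1,I_2,\dots$ with $|I_l|=l$. Give the block $I_l$ a label $S(l)$, where the labels run cyclically through the $2^k$ subsets of $\{1,\dots,k\}$. Let $D_l$ be the set of the sums $\sum_{n\in I_l}\epsilon_n2^{-n}$ with $\epsilon_n\in\{0,1\}$. Define the compact sets
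\begin{equation*}
  A_S:=\left\{\sum_{l\ge1}e_l\colon e_l\in D_l-D_l,\ e_l=0\text{ if } S(l)=S\right\}, \qquad A:=\bigcup_SA_S.
\end{equation*}
The set $D_l-D_l$ has fewer than $2^{l+1}$ elements. With $n_p:=p(p+1)/2$, the terms with $l>p$ have a sum of modulus at most $2^{-n_p}$. Thus $A_S$ is covered by at most
\begin{equation*}
  \prod_{l\le p,\ S(l)\ne S}2^{l+1}=2^{(1-2^{-k})n_p+O(p)}
\end{equation*}
intervals of length $2^{1-n_p}$. Since $n_{p+1}/n_p\to1$, the upper box dimension of $A$ is at most $1-2^{-k}$.

Given numbers $y_S\in[0,1]$, write $y_S=\sum_ly_{S,l}$ with $y_{S,l}\in D_l$, and put $y:=\sum_ly_{S(l),l}$. Then $y_S-y\in A_S$ for every $S$. Hence the dilate $A':=k(k+1)A$ contains a translate of any $2^k$ numbers lying in an interval of length $k(k+1)$.

Fix a plane through the origin in $\R^d$. Let $Q$ be the union of $k+1$ disjoint isometric copies of $A'\times\{0,1,\dots,k\}$ in this plane, whose first coordinate axes have the directions $\pi j/(k+1)$, $j=0,\dots,k$. It has the same upper box dimension as $A$. In the coordinates of each copy, put $f(t,h):=(-1)^h$.

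Let $w^1,\dots,w^k$ be given. For each $i$ choose a line in the plane orthogonal to $w^i$. This line makes an angle less than $\pi/(2k+2)$ with at most one of the $k+1$ axes. So there is a copy whose axis makes an angle at least $\pi/(2k+2)$ with all $k$ lines. In its coordinates the lines have direction vectors $v_i=(t_i,1)$, where
\begin{equation*}
  |t_i|\le\cot\frac{\pi}{2k+2}\le k+1.
\end{equation*}
The sums $\sum_{i\in S}t_i$ lie in an interval of length $k(k+1)$. Therefore, for some $t$, all the points $p_S:=(t,0)+\sum_{i\in S}v_i$ belong to this copy.

Consider the mixed difference
\begin{equation*}
  F(g):=2^{-k}\sum_S(-1)^{|S|}g(p_S).
\end{equation*}
It annihilates $g_i(w^i\cdot x)$, because the terms for $S$ and $S\cup\{i\}$, $i\notin S$, cancel. Also $\|F\|\le1$, and $F(f)=1$ since $f(p_S)=(-1)^{|S|}$. This proves the inequality. A similarity puts $Q$ into the unit ball without affecting it.

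For the last assertion, Theorem~\ref{thm:small} shows that $k(s)$ neurons suffice. If $1\le k<k(s)$, then $1-2^{-k}\le s$, and the set just constructed shows that $k$ neurons do not.
\end{proof}

\begin{remark}
No bounded number of neurons suffices on all rectifiable curves, or even on a single suitably chosen one. Shrink the $k$-th set of Theorem~\ref{thm:sharp} so that it lies on a closed polygonal line of length at most $4^{-k-1}$ through $(2^{-k},0)$. These disjoint polygonal lines and the segment $[0,1/2]\times\{0\}$ form a rectifiable curve. The function equal to $2^{-k}f$ on the $k$-th set and to $0$ at the origin extends continuously to this curve. Its distance from the sums of $k$ ridge functions is at least $2^{-k}$ for every $k$.

Also, packing dimension cannot be replaced by Hausdorff dimension in Theorem~\ref{thm:small}. Take $|I_l|=l!$ in the above proof. For $S(l)=S$, the set $A_S$ is then covered by $2^{o(l!)}$ intervals of length $2^{1-l!}$, so $Q$ has Hausdorff dimension zero.
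\end{remark}

The preceding sets were specially constructed. Above dimension one, the representation in Theorem~\ref{thm:small} fails on every set.

\begin{theorem} \label{thm:large}
Let $Q$ have Hausdorff dimension greater than $1$, and let $k\ge1$. For almost every $W$ there is a function $f\in C(Q)$ which is not a uniform limit of sums $\sum_{i=1}^kg_i(w^i\cdot x)$ whose summands remain uniformly bounded on $Q$. In particular, $f$ is not such a sum.
\end{theorem}

\begin{proof}
We use the energy method of Kaufman~\cite{K68}. By Frostman's lemma, $Q$ carries a probability measure $\mu$ with finite energy $J(\mu):=\iint|x-y|^{-1}\,d\mu(x)\,d\mu(y)$. For any finite positive measure $\eta$ with compact support, the Fourier formula for the energy~\cite[Lemma 12.12]{M95} and polar coordinates give
\begin{equation*}
  \int\!\!\int_\R|\widehat\eta(tw)|^2\,dt\,dw=c_dJ(\eta).
\end{equation*}
Let $\mu_I$ be the restrictions of $\mu$ to the half-open dyadic cubes $I$ of side $2^{-j}$, and put
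\begin{equation*}
  G_j(W):=\sum_{i=1}^k\sum_I\int_\R|\widehat\mu_I(tw^i)|^2\,dt.
\end{equation*}
The mean of $G_j$ is $kc_d\sum_IJ(\mu_I)$, which tends to $0$ by dominated convergence. By Fatou's lemma, $\liminf_jG_j(W)=0$ for almost every $W$. Fix such a $W$.

For $\nu=\sum_I\pm\mu_I$ with independent random signs, we have $\|\nu\|=1$, and the expectation of $\sum_i\int|\widehat\nu(tw^i)|^2\,dt$ equals $G_j(W)$. The measures $\pi_{w^i}\nu$ are supported in $[-1,1]$, so Plancherel's theorem gives $\|\pi_{w^i}\nu\|^2\le2\int|\widehat\nu(tw^i)|^2\,dt$. Hence there are measures $\nu_n$ on $Q$ with
\begin{equation*}
  \|\nu_n\|=1, \qquad \sum_{i=1}^k\|\pi_{w^i}\nu_n\|\le\frac1n.
\end{equation*}
By the uniform boundedness principle, the sequence $n\int f\,d\nu_n$ is unbounded for some $f\in C(Q)$. If $f$ were a uniform limit of ridge sums with summands bounded by $K$ on $Q$, this sequence would be bounded by $K$.
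\end{proof}

The words ``almost every'' are needed here: the graph of a continuous function may have dimension $2$, and yet one weight separates its points.

Some questions remain open. We do not know whether the boundedness condition can be removed from Theorem~\ref{thm:large}. We have proved the optimality of the exponent $r/(s-1)$ only for integer $s$ and $r$. Nor do we know whether this exponent is attained on every $s$-homogeneous set with $1<s<2$, or whether the logarithmic factors are needed.

\begin{thebibliography}{99}

\bibitem{ABS09} N. Alon, B. Bukh and B. Sudakov,
\emph{Discrete Kakeya-type problems and small bases},
Israel J. Math. \textbf{174} (2009), 285--301.

\bibitem{CWW26} Z. Cheng, L.-L. Wang and Z. Wang,
\emph{Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity},
arXiv:2609.35628.

\bibitem{F80} K. J. Falconer,
\emph{Continuity properties of $k$-plane integrals and Besicovitch sets},
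Math. Proc. Cambridge Philos. Soc. \textbf{87} (1980), 221--226.

\bibitem{GSSV24} P. Geuchen, P. Salanevich, O. Schavemaker and F. Voigtlaender,
\emph{On best approximation by multivariate ridge functions with applications to generalized translation networks},
arXiv:2412.08453.

\bibitem{GMMR02} Y. Gordon, V. Maiorov, M. Meyer and S. Reisner,
\emph{On the best approximation by ridge functions in the uniform norm},
Constr. Approx. \textbf{18} (2002), 61--85.

\bibitem{GI18} N. J. Guliyev and V. E. Ismailov,
\emph{On the approximation by single hidden layer feedforward neural networks with fixed weights},
Neural Networks \textbf{98} (2018), 296--304. arXiv:1708.06219.

\bibitem{HH04} N. Hahm and B. I. Hong,
\emph{An approximation by neural networks with a fixed weight},
Comput. Math. Appl. \textbf{47} (2004), 1897--1903.

\bibitem{IS17} V. E. Ismailov and E. Savas,
\emph{Measure theoretic results for approximation by neural networks with limited weights},
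Numer. Funct. Anal. Optim. \textbf{38} (2017), 819--830.

\bibitem{JK18} P. Jaming and K. Kellay,
\emph{A dynamical system approach to Heisenberg uniqueness pairs},
J. Anal. Math. \textbf{134} (2018), 273--301.

\bibitem{K68} R. Kaufman,
\emph{On Hausdorff dimension of projections},
Mathematika \textbf{15} (1968), 153--155.

\bibitem{LLPS93} M. Leshno, V. Ya. Lin, A. Pinkus and S. Schocken,
\emph{Multilayer feedforward networks with a nonpolynomial activation function can approximate any function},
Neural Networks \textbf{6} (1993), 861--867.

\bibitem{LP93} V. Ya. Lin and A. Pinkus,
\emph{Fundamentality of ridge functions},
J. Approx. Theory \textbf{75} (1993), 295--311.

\bibitem{L75} B. F. Logan,
\emph{The uncertainty principle in reconstructing functions from projections},
Duke Math. J. \textbf{42} (1975), 661--706.

\bibitem{M99} V. E. Maiorov,
\emph{On best approximation by ridge functions},
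J. Approx. Theory \textbf{99} (1999), 68--94.

\bibitem{MP99} V. Maiorov and A. Pinkus,
\emph{Lower bounds for approximation by MLP neural networks},
Neurocomputing \textbf{25} (1999), 81--91.

\bibitem{M81} R. Ma\~n\'e,
\emph{On the dimension of the compact invariant sets of certain non-linear maps},
Lecture Notes in Math., vol. 898, Springer, Berlin, 1981, pp. 230--242.

\bibitem{M95} P. Mattila,
\emph{Geometry of sets and measures in Euclidean spaces},
Cambridge University Press, Cambridge, 1995.

\bibitem{M20} H. N. Mhaskar,
\emph{Dimension independent bounds for general shallow networks},
Neural Networks \textbf{123} (2020), 142--152.

\bibitem{NL26} T. Nagler and S. Langer,
\emph{Optimal neural network approximation of smooth compositional functions on sets with low intrinsic dimension},
arXiv:2602.03539.

\bibitem{NI20} R. Nakada and M. Imaizumi,
\emph{Adaptive approximation and generalization of deep neural network with intrinsic dimensionality},
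J. Mach. Learn. Res. \textbf{21} (2020), no. 174, 1--38.

\bibitem{OS82} D. M. Oberlin and E. M. Stein,
\emph{Mapping properties of the Radon transform},
Indiana Univ. Math. J. \textbf{31} (1982), 641--650.

\bibitem{R99} M. Rudelson,
\emph{Random vectors in the isotropic position},
J. Funct. Anal. \textbf{164} (1999), 60--72.

\bibitem{SYC91} T. Sauer, J. A. Yorke and M. Casdagli,
\emph{Embedology},
J. Statist. Phys. \textbf{65} (1991), 579--616.

\bibitem{S19} P. Shmerkin,
\emph{On Furstenberg's intersection conjecture, self-similar measures, and the $L^q$ norms of convolutions},
Ann. of Math. (2) \textbf{189} (2019), 319--391.

\bibitem{SS92} J. P. Sproston and D. Straus,
\emph{Sums of subalgebras of $C(X)$},
J. London Math. Soc. (2) \textbf{45} (1992), 265--278.

\bibitem{S78} Y. Sternfeld,
\emph{Uniformly separating families of functions},
Israel J. Math. \textbf{29} (1978), 61--91.

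\bibitem{T15} J. A. Tropp,
\emph{An introduction to matrix concentration inequalities},
Found. Trends Mach. Learn. \textbf{8} (2015), 1--230.

\end{thebibliography}
\end{document}
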